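# An asymptotically tight trade-off between traffic and mean staleness for exact gradient aggregation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed stochastic gradient descent (SGD) saves communication by letting learners work with stale parameters. The sparse-aggregation algorithm (*SASGD*) of Cong, Bhardwaj and Feng performs one allreduce every $T$ steps. The product of its total traffic per step and its mean staleness does not depend on $T$. We ask how much smaller this product can be for any other pattern of communication.**

**We consider $p$ learners of equal speed whose parameters are exact scalar-weighted sums of gradients. Messages are point-to-point, follow any schedule fixed in advance, and may use any differentiable code. We prove that the product is at least $\frac{25}{27}+\frac{2}{27p}$ times that of *SASGD*. For $p\ge4$, long runs of a simple algorithm achieve at most $\frac{25}{27}+\frac1{4p}$. It passes the parameters around a ring in bursts of about $5/3$ turns. Periodic allreduce is therefore not optimal in this model, and the best possible ratio tends to $25/27$. No protocol in the model that routes all data through parameter servers improves on *SASGD*.**

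## I. Introduction

In data-parallel training, each learner computes gradients at parameters that lack some recent gradients of the other learners. The number of gradients lacking is the staleness. Reducing it requires moving more data, and implementations balance the two in different ways. In *Downpour* [5] and *EAMSGD* [19], learners contact a parameter server at separate times. In *SASGD* [4], they all join an allreduce after every $T$ minibatches. Cong *et al.* [4] argue that this design bounds staleness explicitly and transports less data than a parameter server.

Each side of this balance has been studied. Lian *et al.* [10] analyze asynchronous SGD (ASGD) through the maximum staleness, while Cohen *et al.* [1] and Koloskova *et al.* [9] obtain guarantees in terms of its mean. Nadiradze *et al.* [14] treat many communication patterns through the distance between local and ideal parameters. On the communication side, Harary and Schwenk [7] show that a complete exchange needs $2(p-1)$ one-way messages. Patarasuk and Yuan [16] prove that ring allreduce is bandwidth optimal without coding. Zhou and Sun [18] allow coding and determine the allreduce rate of several networks within a factor of two.

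These communication bounds concern one complete exchange. A training run does not have to complete one exchange before computing again, and partial exchanges also reduce staleness. The closest earlier work that we know of studies repeated exchanges in other settings. Perpetual gossiping [11] asks for a complete exchange in every time window. Farazi *et al.* [6] bound the all-to-all age of information [8] when each transmission carries the update of one source. Shah and Blier [17] treat the synchronization schedule among distant sites as an optimization problem. We know of no earlier result that determines the least mean staleness attainable with a given amount of traffic when updates can be summed in transit.

We determine this trade-off up to a relative error of $O(1/p)$, for equal-speed learners, fixed point-to-point schedules and exact aggregation with differentiable codes. The upper bound comes from an algorithm that we call burst-ring SGD (*BRSGD*). It stops a ring allreduce about five sixths of the way through and continues from that point after the next interval.

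The lower bound has two parts. The first shows that, with a given number of vectors transported, no code delivers the gradients of a step to more learners than the ring does. The second finds the best timing of the traffic. This is an energy minimization problem on the line, which we solve with the linear programming method of Cohn, Elkies and Kumar [2], [3].

Section II defines the model and relates mean staleness to the error of SGD. Section III presents *BRSGD*. Section IV proves the lower bound and compares the algorithms, and Section V concludes.

## II. Communication efficiency of gradient aggregation

**Setup**: There are $p\ge2$ learners and any number of servers, which compute no gradients. We write $q=p-1$. In each step $t=1,\dots,N$, learner $i$ computes a minibatch gradient $g_{i,t}\in\mathbb R^m$ at its parameters $x_{i,t}$. Between steps the nodes make finitely many transmissions, each of one real number from one node to one other node. A *protocol* must satisfy the following conditions.

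- Fixed schedule: The sequence of senders and receivers does not depend on the gradient values.
- Differentiable coding: Every number that a node sends, and every parameter vector that it forms, is a differentiable function of its own past gradients and the numbers it has received.
- Exact aggregation: There are fixed real weights $w_{i,t}(j,s)$ such that, for all values of the gradients,

$$x_{i,t}=x_1-\gamma\sum_{s<t}\sum_{j=1}^p w_{i,t}(j,s)\,g_{j,s}. \tag{1}$$

Here $x_1$ is the common initial point and $\gamma>0$ is the learning rate. Transmissions may mix coordinates, learners and steps. With their schedules fixed, *SASGD*, model averaging, gossip averaging, *EAMSGD* and constant-rate *Downpour* are all protocols. Quantization is outside the model.

A protocol has *unit weights* if all weights are 0 or 1 and each learner gives weight 1 to its own gradients. An example is *SASGD* with equal local and global learning rates, the case treated in Corollary 3 and Theorem 4 of [4].

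### A. Traffic and staleness

Learner $i$ *misses* $g_{j,s}$ at step $t$ if $j\ne i$, $s<t$ and $w_{i,t}(j,s)=0$. We order the gradients of one step by learner. The staleness $\tau_{i,t}$ is the number of gradients that learner $i$ misses at step $t$, plus the $i-1$ concurrent gradients that precede its own.

Let $mn_t$ be the number of transmissions before step $t$. An allreduce that sums along a spanning tree and then broadcasts transports $2qm$ numbers in total, as does ring allreduce. The estimate $O(m\log p)$ in [4] describes the critical path of a balanced tree. We charge every protocol for one closing allreduce, since *SASGD* performs one. This charge vanishes as $N\to\infty$. Table I defines the resulting quantities.

| Symbol | Meaning |
|---|---|
| $S:=pN$ | Number of minibatch gradients |
| $\bar\tau:=\frac1S\sum_{i,t}\tau_{i,t}$ | Mean staleness |
| $\rho:=(n_N+2q)/N$ | Traffic per step, in units of the model size |
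| $C:=\bar\tau\rho/q^2$ | Cost of the protocol |
| $M(s,t)$ | Number of pairs $(i,j)$ such that $i$ misses $g_{j,s}$ at step $t$ |

TABLE I: Notation

By these definitions,

$$pN\bar\tau=\frac{Npq}{2}+\sum_{s<t}M(s,t). \tag{2}$$

Over an interval of *SASGD*, each learner misses $0,q,\dots,(T-1)q$ gradients. After any number of whole intervals we have $\bar\tau=qT/2$ and $\rho=2q/T$. Thus *SASGD* has $C=1$ for every $T$.

### B. Convergence relative to SGD

For unit weights, mean staleness determines the leading effect of communication on the error of SGD on a quadratic.

Number the gradients by $a=(t-1)p+i$. Following the perturbed iterate method [13], let $z_a=x_1-\gamma\sum_{c<a}g_c$. With unit weights,

$$e_a:=x_a-z_a=\gamma\sum_{c\in J_a}g_c$$

for a fixed set $J_a$ of size $\tau_a$. The protocol has *delay at most $D$* if $J_a\subseteq[a-D,a-1]$ for all $a$.

**Theorem 1.** *Let $f(x)=\frac L2|x|^2$, $x_1=0$ and $g_a=\nabla f(x_a)+\xi_a$, where the $\xi_a$ are independent and centered with $\mathbb E|\xi_a|^2=\sigma^2>0$. Consider a protocol that runs forever, has unit weights and delay at most $D$, and satisfies $\bar\tau\to\tau_\infty$. As $L\gamma\to0$, every limit point of $\frac1S\sum_{a\le S}\mathbb E|\nabla f(x_a)|^2$ equals*

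$$\frac{L\gamma\sigma^2}{2}\Big(1+L\gamma\big(\tau_\infty+\tfrac12\big)+O\big((L\gamma)^{3/2}\big)\Big),$$

*where the implied constant depends only on $D$.*

*Proof.* Rescale so that $L=\sigma=1$. Write $\langle X,Y\rangle=\mathbb E(X\cdot Y)$, and let $\|\cdot\|$ be the associated norm. We have

$$z_{a+1}=(1-\gamma)z_a-\gamma e_a-\gamma\xi_a, \tag{3}$$

where $\xi_a$ is independent of $z_a$ and $e_a$. By convexity,

$$\|z_{a+1}\|^2\le(1-\gamma)\|z_a\|^2+\gamma\|e_a\|^2+\gamma^2.$$

Suppose that $\|x_c\|\le1$ for all $c<a$. Then $\|e_c\|\le2\gamma D$ for $c\le a$, and hence $\|z_a\|^2\le\gamma+4\gamma^2D^2$. For small $\gamma$ this gives $\|x_a\|\le1$. By induction, $\|e_a\|=O(\gamma)$ and $\|z_a\|=O(\sqrt\gamma)$ for all $a$.

Equation 3 now gives $\|z_{a+1}\|^2=(1-\gamma)^2\|z_a\|^2+\gamma^2+O(\gamma^{5/2})$. Therefore $\|z_a\|^2=\gamma/2+O(\gamma^{3/2})$ for all large $a$.

For $c\le c'\le c+D$ we have $\|x_{c'}-z_c\|=O(\gamma)$. For large $c$ it follows that

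$$\langle x_c,x_{c'}\rangle=\gamma/2+O(\gamma^{3/2}),\qquad \langle\xi_c,x_{c'}\rangle=O(\gamma).$$

If $c\in J_a$, then $g_c$ is absent from $x_a$. Only the terms $-\gamma x_{c'}$ with $c<c'<a$ can correlate with $\xi_c$, so $\langle\xi_c,x_a\rangle=O(\gamma^2)$. Summing over $J_a$ gives $\langle e_a,x_a\rangle=\gamma^2\tau_a/2+O(\gamma^{5/2})$ for large $a$. Finally,

$$\|z_{a+1}\|^2-\|z_a\|^2=-\gamma(2-\gamma)\|x_a\|^2+2\gamma\langle e_a,x_a\rangle+\gamma^2 .$$

The average of the left side tends to zero. Every limit point of the average of $\|x_a\|^2$ is thus $(\gamma+\gamma^2\tau_\infty+O(\gamma^{5/2}))/(2-\gamma)$. □

Sequential SGD has the same expansion with $\tau_\infty=0$. To leading order, the excess error of a protocol is $\frac12L^2\gamma^2\sigma^2\tau_\infty$. At fixed traffic this is proportional to $C$.

## III. Burst-ring SGD

Suppose that a running sum travels around a ring. After $2q$ hops every learner has every contribution, so an allreduce is complete. The hops are not equally useful. Hop $q$ delivers $q$ new contributions, whereas the last hop delivers one. It can therefore pay to postpone the last hops until there are new gradients for them to carry.

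Alg. 1 makes $b$ hops after every $T$ steps, for $K$ intervals. Circulating the parameters is an idea familiar from incremental methods [15]. Here all learners compute at every step, and each adds its pending gradients when the parameters reach it.

**Algorithm 1** *BRSGD* ($T$, $b$, $p$, $id$, $\gamma$, $K$)

```
x ← x₁, pending ← 0, holder ← 1
for interval = 1, ..., K do
    repeat T times
        g ← minibatch gradient at x
        x ← x − γ·g, pending ← pending + g
    if interval < K then repeat b times
        next ← (holder mod p) + 1
        if id = holder then send x to next, pending ← 0
        if id = next then receive y, x ← y − γ·pending
        holder ← next
end for
```

By induction on the hops, the transmitted vector contains, once each, exactly those gradients that each learner computed before its most recent send. The algorithm therefore has unit weights.

Fix a step $s$, and consider the learner $r$ places after the holder, where $0\le r\le q$. Its gradient from step $s$ reaches one new learner at each of the hops $r+1,\dots,r+q$ that follow the step. With $n=n_t-n_s$, this gives

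$$M(s,t)=pq-\sum_{r=0}^q\min\{q,(n-r)_+\}. \tag{4}$$

The right side equals $pq-n(n+1)/2$ for $n\le q$. It equals $d(d+1)/2$ for $n=2q-d$ with $0\le d\le q$, and it is zero for $n\ge2q$. At every integer $n\ge0$ it therefore agrees with

$$U(n):=q^2\kappa(n/q)+q\,\beta(n/q), \tag{5}$$

where

$$\kappa(u)=\begin{cases}1-u^2/2,&|u|\le1,\\ (2-|u|)^2/2,&1\le|u|\le2,\\0,&|u|\ge2,\end{cases}\qquad\quad \beta(u)=(1-|u|/2)_+ .$$

We use Equation 5 for all real $n$. The function $U$ is even and nonincreasing on $[0,\infty)$, with $U(0)=pq$.

### A. Convergence

If $b\ge q$, two bursts deliver a gradient to every learner, so *BRSGD* has delay at most $2pT$. The following guarantee is a routine application of [13], [14]. It shows how $\bar\tau$ enters for non-convex objectives.

**Theorem 2.** *Let $\nabla f$ be $L$-Lipschitz and let $D_f=f(x_1)-\inf f$ be finite. Suppose that each gradient, given the earlier ones, is unbiased with variance at most $\sigma^2$. If a protocol has unit weights and delay at most $D$, and $L\gamma+2L^2\gamma^2D^2\le\frac12$, then*

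$$\frac1S\sum_{a=1}^S\mathbb E|\nabla f(x_a)|^2\le\frac{4D_f}{\gamma S}+2L\gamma\sigma^2+4L^2\gamma^2\sigma^2\bar\tau .$$

*Proof.* Let $G_a=\mathbb E|\nabla f(x_a)|^2$. Smoothness and the inequality $-2u\cdot v\le|u-v|^2-|v|^2$ give

$$\mathbb Ef(z_{a+1})\le\mathbb Ef(z_a)-\frac\gamma2G_a+\frac{\gamma L^2}2\mathbb E|e_a|^2+\frac{L\gamma^2}2(G_a+\sigma^2).$$

The noise terms are orthogonal and $J_a$ is fixed, so

$$\mathbb E|e_a|^2\le2\gamma^2D\sum_{c\in J_a}G_c+2\gamma^2\sigma^2\tau_a.$$

Each $c$ belongs to at most $D$ of the sets $J_a$. Summing over $a$ yields

$$\frac\gamma2\big(1-L\gamma-2L^2\gamma^2D^2\big)\sum_aG_a\le D_f+\frac{SL\gamma^2\sigma^2}2+SL^2\gamma^3\sigma^2\bar\tau,$$

and the claim follows. □

### B. Cost relative to $b$

**Theorem 3.** *Let $b=2q-d$ for an integer $0\le d\le q$. For every $T$, the cost of* BRSGD *satisfies*

$$\lim_{K\to\infty}C=\Big(1-\frac d{2q}\Big)\Big(1+\frac{d(d+1)}{pq}\Big). \tag{6}$$

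*If $p\ge4$ and $d=\lfloor p/3\rfloor$, this limit is at most $\frac{25}{27}+\frac1{4p}<1$.*

*Proof.* By Equation 4, $M(s,t)$ equals $pq$ within an interval, $d(d+1)/2$ between consecutive intervals, and zero otherwise. Equation 2 gives

$$pKT\bar\tau=\tfrac12T^2\big(Kpq+(K-1)d(d+1)\big).$$

Since $\rho\to b/T$, we obtain Equation 6. With $y=d/q$, its right side can be written as

$$\frac{25}{27}+\frac12\Big(y-\frac13\Big)^2\Big(\frac43-y\Big)+\frac{y(1-y)(2-y)}{2p}.$$

For $d=\lfloor p/3\rfloor$ we have $|y-\frac13|\le\frac1{3q}$. The second term is then at most $\frac2{27q^2}$, which is at most $\frac1{20p}$ when $p\ge4$. The third term is at most $\frac1{5p}$, because $y(1-y)(2-y)\le2/(3\sqrt3)<2/5$ on $[0,1]$. □

Both $b=2q$ and $b=q$ give limiting cost 1, and the gain lies between them. It comes with a larger maximum delay, since a gradient may wait for two bursts.

## IV. Lower bound

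Our main result is that no protocol does appreciably better than *BRSGD*.

**Theorem 4.** *For all $p\ge2$, $m\ge1$ and $N\ge1$, every protocol in the model of Section II satisfies*

$$C\ge\frac{25}{27}+\frac2{27p}.$$

### A. Impact of traffic on missed gradients

We first bound what a given amount of traffic can deliver. For uncoded messages, the next lemma follows from the counting argument for one-way gossip [7]. With coding, learners may decode different weighted sums a little at a time and in any basis. We handle this with a potential function.

**Lemma 5.** *Fix steps $s<t$ and integers $k,r\ge1$. Suppose that at step $t$ each of $r$ learners gives nonzero weight to the step-$s$ gradients of at least $k$ other learners. Then $n_t-n_s\ge k+r-1$.*

*Proof.* Set all gradients except $X_j=g_{j,s}$, $1\le j\le p$, to zero, and differentiate the protocol at $X=0$. Each transmitted number becomes a linear form in $X$, which we write as a tuple $(u_1,\dots,u_p)$ with $u_j\in\mathbb R^m$. Numbers sent before step $s$ become the zero form.

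For a learner $v$, let $E_v$ be the space of forms supported on block $v$. For a server, let $E_v=0$. Let $V_v$ be the span of $E_v$ and the forms that $v$ has received so far. By the chain rule, $v$ can send only elements of $V_v$.

Let $R$ be the given set of $r$ learners. For $i\in R$ and $\lambda\in\mathbb R^m$, put

$$F_i(\lambda)=\big(w_{i,t}(1,s)\lambda,\dots,w_{i,t}(p,s)\lambda\big).$$

The image $W_i$ of $F_i$ has dimension $m$. Initially $V_i\cap W_i=0$, because $k\ge1$. By Equation 1, $W_i\subseteq V_i$ at step $t$. A transmission raises $\dim(V_i\cap W_i)$ by at most one, and only for its receiver. Hence exactly $rm$ transmissions raise one of these dimensions. Call them *decoding* transmissions. We show that there are at least $(k-1)m$ others.

We maintain subspaces $\Lambda,B_1,\dots,B_p$ of $\mathbb R^m$, all initially zero. With $B=B_1\times\dots\times B_p$, they will satisfy

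$$\Lambda\subseteq B_j\ \text{ for every } j,\qquad V_v\subseteq E_v+B\ \text{ for every node } v. \tag{7}$$

The potential is $\Phi=\sum_j(\dim B_j-\dim\Lambda)\ge0$. Suppose that node $v$ sends the form $u$ to node $i$.

*The transmission is not decoding.* If $v$ is a learner, enlarge $B_v$ to contain $u_v$. Now $u\in B$, so Equation 7 is preserved. The potential rises by at most one.

*The transmission is decoding.* Choose $\lambda$ such that $F_i(\lambda)$ lies in $V_i+\mathbb Ru$ but not in $V_i$. Then $V_i+\mathbb Ru=V_i+\mathbb RF_i(\lambda)$. Also,

$$F_i(\lambda)\in V_i+V_v\subseteq E_i+E_v+B.$$

It follows that $\lambda\in B_j$ for every $j\notin\{i,v\}$ with $w_{i,t}(j,s)\ne0$. There are at least $k-1$ such indices. Enlarge $\Lambda$ and every $B_j$ to contain $\lambda$. Now $F_i(\lambda)\in B$, so Equation 7 is preserved. If $\lambda$ was already in $\Lambda$, the potential is unchanged. Otherwise $\dim\Lambda$ rises by one, at least $k-1$ of the spaces $B_j$ stay the same, and $\Phi$ falls by at least $k-1$.

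The $m$ vectors $\lambda$ chosen for any one learner in $R$ are linearly independent, so finally $\Lambda=\mathbb R^m$. The total fall of $\Phi$ is therefore at least $(k-1)m$. Since $\Phi$ starts at zero and stays nonnegative, at least $(k-1)m$ transmissions are not decoding. □

**Corollary 6.** *Every protocol satisfies $M(s,t)\ge U(n_t-n_s)$ for all $s<t$.*

*Proof.* Let $n=n_t-n_s$. For each learner, count the other learners whose step-$s$ gradients it does not miss at step $t$. Sort these counts as $k_0\ge\dots\ge k_q$. If $k_r\ge1$, Lemma 5 applied to the first $r+1$ learners gives $k_r\le n-r$. The counts are integers, so $k_r\le\min\{q,(\lfloor n\rfloor-r)_+\}$. Comparison with Equations 4 and 5 gives $M(s,t)\ge U(\lfloor n\rfloor)\ge U(n)$. □

The ring attains this bound for all pairs of steps at once. It remains to decide when the traffic should be sent.

### B. Impact of timing on mean staleness

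Think of step $t$ as a particle at position $n_t/q$. Equation 2 and Corollary 6 bound the staleness from below by the pair energy of these particles. Bounded potentials whose Fourier transform takes negative values, as that of $\kappa$ does, are known to favor clusters [12]. Here a cluster is a run of steps without communication. The following lemma is asymptotically tight for equal clusters at spacing $5/3$ in the case of $\kappa$, and at spacing 2 in the case of $\beta$.

**Lemma 7.** *Let $P\ge2$ and $u_1,\dots,u_N\in[0,P-2]$. Then*

$$\sum_{s,t=1}^N\kappa(u_t-u_s)\ge\frac{50}{27}\frac{N^2}P,\qquad\sum_{s,t=1}^N\beta(u_t-u_s)\ge\frac{2N^2}P .$$

*Proof.* Write $\hat h(\omega)=\int h(u)e^{-2\pi\mathrm i\omega u}du$. Suppose that $h$ is continuous, $h\le\kappa$ and $\hat h\ge0$, and that $h$ and $\hat h$ both decay at least quadratically. For $|u|\le P-2$, the support of $\kappa$ and Poisson summation give

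$$\kappa(u)=\sum_{l\in\mathbb Z}\kappa(u+lP)\ge\sum_{l\in\mathbb Z}h(u+lP)=\frac1P\sum_{l\in\mathbb Z}\hat h(l/P)e^{2\pi\mathrm ilu/P}.$$

Consequently,

$$\sum_{s,t}\kappa(u_t-u_s)\ge\frac1P\sum_l\hat h(l/P)\Big|\sum_te^{2\pi\mathrm ilu_t/P}\Big|^2\ge\hat h(0)\frac{N^2}P. \tag{8}$$

The same argument applies with $\beta$ in place of both $\kappa$ and $h$. Since $\hat\beta(\omega)=2\big(\frac{\sin2\pi\omega}{2\pi\omega}\big)^2$, this proves the second inequality.

For the first inequality we take $h(u)=H(3u/5)$, where

$$H(y)=\Big(1-\frac{7y^2}9\Big)\varphi(y)^2,\qquad\varphi(y)=\frac{\sin\pi y}{\pi y(1-y^2)}=\prod_{l\ge2}\Big(1-\frac{y^2}{l^2}\Big).$$

As in [3], this function is obtained by band-limited interpolation of the potential and its derivative on the candidate lattice, here $\frac53\mathbb Z$. It is $O(u^{-4})$. We verify the two sign conditions directly.

*The Fourier transform is nonnegative.* Let $\psi(y)=\big(\frac{\sin\pi y}{\pi y}\big)^2$. Partial fractions give

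$$H(y)=\psi(y)+\frac{\psi(y-1)+\psi(y+1)}{18}+\frac59\big[(y+1)\psi(y+1)-(y-1)\psi(y-1)\big].$$

We substitute the identities

$$\psi(y)=2\int_0^1(1-\omega)\cos(2\pi\omega y)\,d\omega,\qquad y\psi(y)=\frac1\pi\int_0^1\sin(2\pi\omega y)\,d\omega.$$

They show that $\hat H$ is even, vanishes outside $[-1,1]$, and on $[0,1]$ equals

$$\hat H(\omega)=(1-\omega)\Big(1+\frac{\cos2\pi\omega}9\Big)+\frac5{9\pi}\sin2\pi\omega .$$

With $\theta=2\pi(1-\omega)\in[0,2\pi]$, we have $18\pi\hat H=\theta(9+\cos\theta)-10\sin\theta$. This expression vanishes at $\theta=0$, and its derivative is

$$2\sin\tfrac\theta2\,\big(9\sin\tfrac\theta2-\theta\cos\tfrac\theta2\big).$$

The derivative is nonnegative because $\sin v\ge\max\{0,v\cos v\}$ on $[0,\pi]$. Thus $\hat h\ge0$, and $\hat h(0)=\frac53\cdot\frac{10}9=\frac{50}{27}$.

*The function lies below $\kappa$.* By symmetry it suffices to prove $H(y)\le\kappa(5y/3)$ for $y\ge0$. The product formula shows that $\log\varphi$ is concave as a function of $y^2\in[0,4)$. Its tangents at $y^2=0$ and $y^2=1$ give

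$$\varphi(y)\le e^{-(\pi^2/6-1)y^2},\qquad\varphi(y)\le\tfrac12e^{\frac34(1-y^2)}\qquad(0\le y<2). \tag{9}$$

For the second bound we used $\varphi(1)=\frac12$ and $\sum_{l\ge2}(l^2-1)^{-1}=\frac34$. We consider three ranges.

For $0\le y\le\frac35$, the first bound gives $H(y)\le e^{-(7/9+\pi^2/3-2)y^2}\le e^{-2y^2}$. The inequality $e^{-2z}\le1-\frac{25}{18}z$ holds at $z=0$ and at $z=\frac9{25}$, since $e^{-0.72}<\frac12$. By convexity it holds between these points. Hence $H(y)\le1-\frac{25}{18}y^2=\kappa(5y/3)$.

For $\frac35\le y<3/\sqrt7$, we have $\kappa(5y/3)=(6-5y)^2/18$. By the second bound in Equation 9, it suffices to show that

$$Q(y):=2\log(6-5y)-\log\frac{9-7y^2}2-\frac32(1-y^2)\ge0.$$

We have $Q(1)=0$ and

$$Q'(y)=\frac{3(y-1)(35y^3-7y^2-52y+30)}{(6-5y)(9-7y^2)}.$$

The cubic equals $(y-\frac45)^2(35y+49)+4y-\frac{34}{25}$. It is positive in this range, and so is the denominator. Thus $Q$ has its minimum at $y=1$.

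For $y\ge3/\sqrt7$, we have $H(y)\le0\le\kappa(5y/3)$.

Equation 8 now gives the first inequality. □

*Proof of Theorem 4.* Equation 2, Corollary 6 and $U(0)=pq$ give

$$pN\bar\tau\ge\frac12\sum_{s,t=1}^NU(n_t-n_s). \tag{10}$$

Apply Lemma 7 with $u_t=n_t/q$ and $P=n_N/q+2=\rho N/q$. By Equation 5,

$$pN\bar\tau\ge\frac12\Big(\frac{50}{27}q^2+2q\Big)\frac{Nq}\rho .$$

Therefore $C\ge\frac{25q+27}{27p}=\frac{25}{27}+\frac2{27p}$. □

**Sharding and random schedules**: Suppose that the coordinates are divided into shards of relative sizes $\alpha_c$, each running its own protocol. Let $\bar\tau=\sum_c\alpha_c\bar\tau_c$ and $\rho=\sum_c\alpha_c\rho_c$. The Cauchy–Schwarz inequality gives $\bar\tau\rho\ge\big(\sum_c\alpha_c\sqrt{\bar\tau_c\rho_c}\big)^2$, so Theorem 4 still holds. The same argument bounds $\mathbb E\bar\tau\cdot\mathbb E\rho$ for a random schedule that is independent of the gradients.

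**Arbitrary message contents**: If every message is charged as a full vector, its contents need not be restricted. Call a gradient missed when no chain of messages leads from it to the learner. Then apply Theorem 4 with $m=1$ and the same schedule, letting every node send and use the sum of everything it has computed or received. A weight is nonzero exactly when such a chain exists.

### C. Comparison with *SASGD* and ASGD

Table II evaluates Theorems 3 and 4. It includes the sizes $p=8$ and $p=16$ used in the experiments of [4].

| $p$ | Hops in an allreduce | Hops in a burst | Lower bound on $C$ | Limiting $C$ of *BRSGD* |
|---|---|---|---|---|
| 4 | 6 | 5 | 0.944 | 0.973 |
| 8 | 14 | 12 | 0.935 | 0.949 |
| 16 | 30 | 25 | 0.930 | 0.938 |
| 64 | 126 | 105 | 0.927 | 0.929 |

TABLE II: Cost relative to *SASGD*. Lower bounds are rounded down and upper bounds up.

The traffic of *BRSGD* can be spread over the links as in ring allreduce. Use $p$ equal shards with different initial holders. The cost is unchanged, and a burst takes $b$ parallel rounds in place of $2q$.

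The bounds also apply to the excess error in Theorem 1. Consider any protocol that satisfies the hypotheses of that theorem and whose limiting traffic is at most that of *SASGD* with equal learning rates. In the limit $\gamma\to0$, its excess error is at least $\frac{25}{27}$ of the excess error of *SASGD*. With intervals chosen to match the traffic, *BRSGD* approaches this ratio as $p$ grows.

ASGD implementations typically route data through servers and spread it over time. The first choice removes the gain over *SASGD*, and the second removes it in the limit of long intervals.

**Theorem 8.** *Consider a protocol in the model of Section II.*

*(a) If no transmission goes directly from one learner to another, then $C\ge1$.*

*(b) If it spreads the traffic of* SASGD *evenly, so that $n_t=2q(t-1)/T$, then $\liminf_{N\to\infty}C\ge1-1/T$.*

*Proof.* (a) Fix $s<t$, put $n=n_t-n_s$, and linearize as in Lemma 5. Let $A$ be the set of learners whose step-$s$ gradient has nonzero weight at another learner at step $t$. Let $A'$ be the set of learners that give such a weight.

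Each learner in $A'$ receives at least $m$ numbers, namely its decoding transmissions. Each $j\in A$ sends at least $m$ numbers. Indeed, block $j$ of every form known to another node lies in the span of the $j$th blocks of the forms sent by $j$, and this span must be $\mathbb R^m$.

No transmission is counted twice, so $|A|+|A'|\le n$. For $n\le2q$ we obtain

$$M(s,t)\ge pq-|A||A'|\ge pq-n^2/4\ge pq-pn/2.$$

Hence $M(s,t)\ge pq\,\beta(n/q)$ for all $n$. Equation 2 and the second inequality of Lemma 7 give $C\ge1$.

(b) Let $\rho_0=2q/T$. The function $U$ is even, nonincreasing on $[0,\infty)$, and has integral $2pq^2$. By Equation 10,

$$\liminf_{N\to\infty}2p\bar\tau\ge\sum_{l\in\mathbb Z}U(l\rho_0)\ge\frac{2pq^2}{\rho_0}-pq.$$

Since $\rho\to\rho_0$, the claim follows. □

## V. Conclusion

For equal-speed learners with fixed schedules and exact, differentiable aggregation, we have determined the least product of traffic and mean staleness up to a relative error of $O(1/p)$. The preference of Cong *et al.* for allreduce over a parameter server is justified in this model, whatever schedule or code the server uses. Periodic allreduce can nevertheless be improved for every $p\ge4$ by leaving each exchange incomplete. The best possible ratio tends to $25/27$, and bursts of about $5/3$ turns around a ring attain this limit.

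The results concern the volume of data and do not bound latency or wall-clock time. The connection to optimization error is proved for unit weights. Unequal learner speeds, lossy compression, and codes that mix shards with different weights remain open.
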